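# Can In-Context Learning Undo Its Own Delusions?

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence model trained on an expert with private knowledge learns to treat actions as evidence about the world. When it acts, it therefore mistakes its own choices for evidence. The standard remedy for this "delusion" requires interaction during training. Offline guarantees have required infinitely long demonstrations or finitely many well-separated tasks. We determine how long demonstrations must be for an arbitrary prior over tasks, working only with the likelihoods that a frozen in-context learner assigns to masked contexts.

Let $T$ be the deployment horizon. If a demonstration is one unbroken trajectory and the expert needs up to $H$ steps on average to try any given action in any given state, the required length is $TH$, up to a factor $\log^2H$. If it consists of episodes that each try any state–action pair with probability at least $\varepsilon$, and the learner has total variation error $\zeta$, the required number of episodes is
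$$\Theta\left(\frac{T}{\sqrt\varepsilon}+\frac{T^2}{\varepsilon\,(T+\log(1/\zeta))}\right).$$
An exact learner can thus be deconfounded from demonstrations much shorter than the expert's own waiting time $T/\varepsilon$. Below the threshold, no algorithm beats coin flipping on some problems where the undeluded imitator does well. For bandits and exact learners we also find the leading constant.

## 1 Introduction

What can an agent learn by watching an expert who knows something that it does not? Suppose a doctor chooses treatments using a diagnosis that is never recorded. A sequence model trained on the records correctly infers the diagnosis from the treatment. If the model then prescribes, it makes the same inference from its own guess and becomes confident for no reason. Ortega et al. (2021) called this a delusion and showed that it disappears when the model's actions are treated as interventions. Their training procedure needs an environment to act in and an expert to consult. They leave open how to do this from recorded demonstrations alone.

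We approach that problem with an idea that Elmoznino et al. (2026) developed for intrinsic curiosity. They treat a frozen in-context learner as a Bayesian predictor whose latent variable is inaccessible, and recover a quantity defined through that variable by masking and repeating parts of the context. To show when recovery is impossible, they construct two priors with matching moments. Their target is information gain, and their learner is trained on random actions, so confounding does not arise.

Both halves of the idea apply to delusions. Masking the stretches in which the expert did something else turns conditioning into intervention, and matched moments show how much context this needs. The results are as follows.

1. Without resets, plain masking removes the delusion for every prior, and no method can use shorter demonstrations beyond a factor $\log^2H$ (Theorems 1 and 2).
2. With resets, a signed combination of masked contexts reduces the length from order $T/\varepsilon$ to order $T/\sqrt\varepsilon$ (Theorem 3).
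3. These methods are optimal up to universal constants, jointly in the horizon, the coverage and the learner's error (Theorem 4). The same threshold governs imitation and policy evaluation.
4. For bandits and exact learners, we determine the threshold to first order (Theorem 5).

## 2 Problem Setting and Notation

**Environment.** States, actions and observations range over finite sets. A latent task $\theta$ is drawn from an arbitrary unknown prior and stays fixed. In state $s$, the expert draws an action from $\pi_\theta(\cdot\mid s)$. The environment then draws an observation and a next state from $p_\theta(\cdot,\cdot\mid s,a)$. The start state is fixed. We call the prior and these kernels a *world*. A *bandit* has one state and episodes of one step.

**Demonstrations.** Each demonstration shows the expert on a single task, with $\theta$ hidden. We consider two formats.

- *Without resets*, it is a trajectory of $L$ steps. For every $\theta$, every pair $(s,a)$ and every starting point, the expected number of steps until the expert has executed $(s,a)$ is at most $H$.
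- *With resets*, it consists of $L$ episodes of a fixed length, independent given $\theta$. For every $\theta$ and $(s,a)$, an episode executes $(s,a)$ with probability at least $\varepsilon$.

**In-context learner.** Let $\rho^*$ be the law of a demonstration. We are given a sequence model $\rho$ with $\mathrm{TV}(\rho,\rho^*)\le\zeta$. The case $\zeta=0$ is the exactly Bayesian learner, and we then read $\log(1/\zeta)$ as $\infty$.

**Deconfounding objective.** A *request* $r$ is either a pair $(s,a)$ or a state $s$. Its *answer* has law $\kappa_\theta(\cdot\mid r)$, equal to $p_\theta(\cdot,\cdot\mid s,a)$ in the first case and $\pi_\theta(\cdot\mid s)$ in the second. The interventional predictor is
$$P^{\rm do}(y_{1:n}\mid r_{1:n})=\mathbb E_\theta\prod_{i=1}^n\kappa_\theta(y_i\mid r_i).$$
We measure errors by
$$\|F\|_T=\max\sum_{y_{1:n}}|F(y_{1:n}\mid r_{1:n})|,$$
where the maximum is over $n\le T$ and all strategies that choose $r_i$ as a function of $y_{1:i-1}$. Randomized strategies do not increase it.

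A length $L$ *suffices* for a class of worlds if some map $\rho\mapsto\hat P$ guarantees $\|\hat P-P^{\rm do}\|_T\le1/10$ throughout the class. The map may depend on the three finite sets and the numerical parameters. We write $L^*$ for the least sufficient length. Unless a class is specified, it contains all worlds that satisfy the assumption of the given format.

**Undeluded imitator.** Given a history $h$ ending in state $s$, request its transitions in order and then request $s$. The conditional law of the last answer is
$$\pi^{\rm do}(a\mid h)\ \propto\ \mathbb E_\theta\Big[\pi_\theta(a\mid s)\prod_i p_\theta(o_i,s_{i+1}\mid s_i,a_i)\Big].$$
This is the Bayesian control rule of Ortega and Braun (2010). Simply prompting $\rho^*$ with $h$ inserts the extra factor $\prod_i\pi_\theta(a_i\mid s_i)$, which causes the delusion.

Throughout, $c$ and $C$ are positive universal constants whose values may change.

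## 3 Prior Work on Deconfounding

**Interaction.** Ortega et al. (2021) train with an interactive expert. Swamy et al. (2022) show that on-policy training can succeed with unobserved contexts where behavioral cloning fails. We allow no interaction before deployment.

**Identifying the task.** Vuorio et al. (2024) show that demonstrations identify the undeluded imitator when they are infinitely long, the dynamics are recurrent and the expert tries every action. This is the closest earlier result on our question. Kausik et al. (2024) evaluate policies under a fixed hidden confounder by clustering trajectories, which requires finitely many separated tasks. Our bounds hold at finite length for arbitrary priors, and the task is never estimated.

**Replay.** Scanning a log for the next occurrence of a desired action is the replay method of Li et al. (2011); see Mandel et al. (2016) for sequential versions. Theorem 1 applies it within each demonstration. It is the baseline against which the other theorems should be read.

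**Polynomial approximation.** For $T=1$, our problem resembles estimating an average effect in a short panel. The nonparametric bounds of Chernozhukov et al. (2013) are governed by the probability of never seeing a treatment, and Beyhum et al. (2026) use polynomial bias corrections. The pairing of Chebyshev estimators with moment-matching lower bounds follows Wu and Yang (2019).

For general $T$, the relevant polynomials have a zero of order $T$. These are the incomplete polynomials of Lorentz (1977). Our upper bound is modeled on amplitude amplification (Brassard et al., 2002), and our lower bounds are related to the direct product arguments of Klauck et al. (2007). The hard worlds use the secret sharing of Shamir (1979).

## 4 Computing Interventions Using In-Context Learners

Section 4.1 expresses interventions through masked contexts. Section 4.2 shows that this construction is nearly optimal without resets. Section 4.3 improves it when resets are available.

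### 4.1 Spliced Predictors

To *splice* a demonstration, scan it until the first request occurs and read off the answer. Then continue with the second request, and so on. Without resets, scanning resumes at the next step. With resets, it resumes at the next episode.

Let $E_j(y\mid r)$ be the event that the splice finishes within the demonstration, returns the answers $y$, and skips exactly $j_i$ steps or episodes before its $i$th answer. It corresponds to the context
$$[\text{mask}]^{j_1}\ (r_1,y_1)\ \ [\text{mask}]^{j_2}\ (r_2,y_2)\ \cdots\ [\text{mask}]^{j_n}\ (r_n,y_n),$$
where a mask records only that the pending request did not occur.

**Definition 1 (Spliced predictor).** For real weights $w_j$, set
$$\hat P(y\mid r)=\sum_j w_j\,\rho\big(E_j(y\mid r)\big).$$
The *plain* splice has all weights equal to one.

For $0<\eta<1$, put $m=\lceil4T+8\log(1/\eta)\rceil$.

**Theorem 1 (Plain splicing).** *Suppose $L\ge m\lceil2H\rceil$ without resets, or $L\ge m\lceil1/\varepsilon\rceil$ with resets. Then the plain splice satisfies $\|\hat P-P^{\rm do}\|_T\le\eta+2\zeta$.*

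The proof is in Appendix A.1. That the expert takes an action *now* is evidence about $\theta$. That the expert takes it *eventually* is no evidence, because this happens for every $\theta$. Summing over the masked gaps replaces the first event by the second.

### 4.2 Limits on Deconfounding Without Resets

The plain splice waits for the expert. An exact learner also knows the probabilities of very rare demonstrations in which little waiting occurs, so one might hope to extrapolate from those. In general this gains almost nothing.

**Theorem 2 (Necessity of waiting).** *Without resets, for $H\ge C$, $T\ge C\log H$ and $0\le\zeta\le1/40$,*
$$c\,\frac{TH}{\log^2H}\ \le\ L^*\ \le\ C\,TH.$$

The proof is in Appendix A.6. It uses a ring of states, each offering a shortcut and a long corridor. A short demonstration must use all the shortcuts almost equally often. It therefore reveals only those moments of the prior whose exponents are nearly equal, and these do not determine the interventional predictor.

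**Summary.** A single trajectory must be about as long as the time the expert needs to answer $T$ requests. This holds even with unlimited data and computation.

### 4.3 Episodic Setting

With resets, let $x_i\ge\varepsilon$ be the probability under $\theta$ that an episode contains $r_i$. Independence of the episodes gives, whenever $n+\sum_i j_i\le L$,
$$\rho^*\big(E_j(y\mid r)\big)=\mathbb E_\theta\prod_{i=1}^n(1-x_i)^{j_i}\,x_i\,\kappa_\theta(y_i\mid r_i).\tag{1}$$
The plain splice cancels the unwanted factors $x_i$ with a geometric series. Signed weights cancel them with a polynomial of much lower degree.

**Theorem 3 (Signed splicing).** *With resets, let $\lambda\ge2$ be an integer and suppose*
$$L\ge m\Big(\frac4{\varepsilon\lambda}+\lambda\Big).$$
*There are explicit weights with $|w_j|\le9^{\lambda m}$ for which*
$$\|\hat P-P^{\rm do}\|_T\le\eta+2\cdot9^{\lambda m}\zeta.$$
*If $\zeta=0$, then $(1-\eta)P^{\rm do}\le\hat P\le P^{\rm do}$ on every sequence of at most $T$ requests and answers.*

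The proof is in Appendix A.2. The last bound is multiplicative, so it also controls conditional predictions after very unlikely histories. Increasing $\lambda$ up to order $1/\sqrt\varepsilon$ shortens the demonstrations and amplifies the learner's error. The main theorem shows that this trade-off is optimal. Define
$$\Phi(T,\varepsilon,\zeta)=\frac T{\sqrt\varepsilon}+\frac{T^2}{\varepsilon\,(T+\log(1/\zeta))}.$$

**Theorem 4 (Optimal length with resets).** *For $T\ge1$, $0<\varepsilon\le1/10$ and $0\le\zeta\le1/40$,*
$$c\,\Phi(T,\varepsilon,\zeta)\le L^*\le C\,\Phi(T,\varepsilon,\zeta).$$
*The lower bound already holds for two-armed bandits.*

The proof is in Appendix A.4. Predicting arbitrary interventions might seem harder than imitating the expert, but the two problems have the same threshold.

**Corollary 4.1 (Imitation).** *With resets, let $T\ge24$, $\varepsilon\le1/10$ and $\zeta\le1/(40T)$.*

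*(a) If $L\ge C\Phi(T,\varepsilon,\zeta)$, one can construct from $\rho$ a policy whose joint law of task and $T$-step trajectory is within total variation $1/10$ of that under $\pi^{\rm do}$.*

*(b) If $L\le c\Phi(T,\varepsilon,\zeta)$, then for every map from $\rho$ to policies there are a two-armed bandit world and an admissible $\rho$ with the following property. The expert plays a task-dependent preferred arm with probability at least $0.9$. In expectation, $\pi^{\rm do}$ plays that arm on at least $0.7T$ of its $T$ steps, while the constructed policy does so on at most $T/2$.*

**Corollary 4.2 (Policy evaluation).** *With resets and $\varepsilon\le1/10$, suppose that we receive $N\ge1600$ independent demonstrations in place of $\rho$. Consider estimating the expected return of a given $T$-step policy to within $1/10$ with probability $2/3$, where the return is a given $[0,1]$-valued function of the trajectory. The least length that always permits this is $\Theta(\Phi(T,\varepsilon,1/N))$.*

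Both corollaries are proved in Appendix A.5. For exact learners on bandits, the constant can also be found.

**Theorem 5 (Sharp threshold for bandits).** *Fix $A\ge2$ and $0<\varepsilon<1/A$. For $A$-armed bandits with arbitrary finite observation sets and $\zeta=0$,*
$$\lim_{T\to\infty}\frac{L^*}{T}=\sqrt{\frac{1-(A-1)\varepsilon}{\varepsilon}}.$$

The proof is in Appendix A.7.

**Summary.** With resets there are three regimes.

- If $\log(1/\zeta)\lesssim T$, plain splicing is optimal and $L^*\asymp T/\varepsilon$.
- If $T\lesssim\log(1/\zeta)\lesssim T/\sqrt\varepsilon$, precision substitutes for length, with $L^*\log(1/\zeta)\asymp T^2/\varepsilon$.
- For still smaller $\zeta$, we have $L^*\asymp T/\sqrt\varepsilon$. Below this order, the interventional predictor is not identified.

## 5 Discussion and Future Work

For Markov experts with a fixed hidden task, these results determine when recorded demonstrations can replace interactive training. Several questions remain.

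**Trajectories without resets.** Theorem 2 leaves a factor $\log^2H$. Its lower bound concerns prediction under arbitrary actions, and imitation alone might be easier in that format.

**Small observation sets.** The hard worlds use observation sets of size polynomial in $T$. With a fixed set, such as binary rewards, the dependence on $T$ may be smaller.

**Computation.** The theorems concern information and make no claim about running time. The plain splice can be sampled with one rollout of $\rho$. Evaluating a spliced predictor may require many masked contexts, and Theorem 4 shows that any substantial gain over plain splicing requires an error exponentially small in $T$.

## Appendix A: Proofs for Theoretical Results

By Hoeffding's inequality and the choice of $m$,
$$\Pr[\mathrm{Bin}(m,\tfrac12)<T]\le e^{-m/8}\le\eta.\tag{2}$$

### A.1 Proof of Theorem 1

Fix a request strategy. The splice is then a deterministic function of the demonstration, so the events $E_j(y\mid r)$ are disjoint as $(j,y)$ varies. For any weights, replacing $\rho$ by $\rho^*$ therefore changes $\hat P$ in the norm $\|\cdot\|_T$ by at most
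$$2\zeta\max_j|w_j|.\tag{3}$$

Now take $\rho=\rho^*$ and extend the demonstration indefinitely. By the strong Markov property, each answer has law $\kappa_\theta(\cdot\mid r_i)$ given $\theta$ and the previous answers. The answers thus have law $P^{\rm do}$, and the error of the plain splice is the probability that it has not finished by time $L$.

Take $m$ consecutive windows of $\lceil2H\rceil$ steps or $\lceil1/\varepsilon\rceil$ episodes. Given $\theta$ and the past, a pending request is answered during the next window with probability at least $1/2$. Without resets this is Markov's inequality. With resets it follows from $(1-\varepsilon)^{\lceil1/\varepsilon\rceil}\le1/e$. Equations (2) and (3) finish the proof. ∎

### A.2 Proof of Theorem 3

**Step 1: One request.** Let $U_{\lambda-1}$ be the Chebyshev polynomial of the second kind, so that $U_{\lambda-1}(\cos\phi)=\sin(\lambda\phi)/\sin\phi$. Put
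$$g(v)=\lambda^{-2}\,U_{\lambda-1}(\sqrt v)^2.$$
This is a polynomial of degree $\lambda-1$, with $g(1)=1$ and $0\le g(v)\le1/(\lambda^2(1-v))$ on $[0,1)$.

Let $B=\lceil4/(\varepsilon\lambda^2)\rceil$ and $G(z)=g(z^B)$. Its degree is
$$d=B(\lambda-1)\le\frac4{\varepsilon\lambda}+\lambda.$$
For $0\le z\le1-\varepsilon$ we have $z^B\le e^{-4/\lambda^2}\le1-2/\lambda^2$, and hence $0\le G(z)\le1/2$. Since $G(1)=1$, the quotient $V(z)=(1-G(z))/(1-z)$ is a polynomial of degree $d-1$.

**Step 2: Several requests.** For $n\le T$, define the weights by
$$\sum_jw_j\prod_{i=1}^nz_i^{j_i}=\sum_{k_1+\dots+k_n\le m-n}\ \prod_{i=1}^nV(z_i)\,G(z_i)^{k_i},\tag{4}$$
where the $k_i$ are nonnegative integers. The total degree is at most $md-n$. Every context with nonzero weight therefore fits in $md\le L$ episodes.

Set $z_i=1-x_i$. By (1), the spliced predictor built from $\rho^*$ equals
$$\mathbb E_\theta\Big[\prod_i\kappa_\theta(y_i\mid r_i)\sum_{k_1+\dots+k_n\le m-n}\ \prod_i\big(1-G(z_i)\big)G(z_i)^{k_i}\Big].$$
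The inner sum is the probability that $n$ independent geometric waiting times, each with success probability at least $1/2$, use at most $m$ trials in total. By (2), it lies in $[1-\eta,1]$. This proves the multiplicative bound, and hence an error of at most $\eta$ when $\zeta=0$.

**Step 3: Size of the weights.** Write $|\cdot|_1$ for the sum of the absolute coefficients of a polynomial. The recurrence $U_{i+1}(v)=2vU_i(v)-U_{i-1}(v)$ gives $|U_i|_1\le3^i$, so $|G|_1\le9^{\lambda-1}$.

Each coefficient of $V$ is a tail sum of coefficients of $G$. Each coefficient of $VG^k$ thus has modulus at most $|G|_1^{k+1}$. The right side of (4) has $\binom mn\le2^m$ terms, so $|w_j|\le2^m9^{(\lambda-1)m}\le9^{\lambda m}$. Now apply (3). ∎

### A.3 Witness Pairs and Polynomials With a Multiple Zero

The lower bounds share one construction. Fix the state transitions, and let the expert's policy depend continuously on a parameter $x$ in a compact set $K$. Mark one state–action pair, and suppose that some policy executes it $k\ge1$ times within $T$ steps.

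Let $q\ge2k^2$ be a power of two, and let $\chi:\mathbb F_q\to\{\pm1\}$ take both values equally often. For a polynomial $f$ over $\mathbb F_q$ of degree less than $k$, write $\chi(f)$ for $\chi$ applied to its coefficient of degree $k-1$.

A task is a pair $(x,f)$. Each execution of the marked pair emits a *share* $(u,f(u))$, with $u$ fresh and uniform. All other observations are blank. Given $x$ and a hidden sign $\tau$, the polynomial $f$ is uniform subject to $\chi(f)=\tau$. By interpolation, the law of fewer than $k$ shares does not depend on $\tau$, while $k$ shares at distinct points determine $\tau$. It remains to choose the law of $(x,\tau)$.

A *skeleton* $\sigma$ is a demonstration with its observations deleted. Let $\mu_\sigma(x)$ be its probability, and let $\Sigma$ be the set of skeletons that execute the marked pair at least $k$ times. Call
$$R(x)=\sum_{\sigma\in\Sigma}w_\sigma\,\mu_\sigma(x)$$
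a *certificate* if $\max_\sigma|w_\sigma|\le1/\zeta$ and $0.1<R<1.9$ on $K$. When $\zeta=0$, the weights are unrestricted.

**Lemma A (Witness pair).** *If no certificate exists, there is a signed measure $\nu$ on $K$ of total variation norm one with*
$$\nu(K)\ge0.9,\qquad\sum_{\sigma\in\Sigma}\Big|\int\mu_\sigma\,d\nu\Big|\le\zeta.\tag{5}$$
*Moreover, there are two worlds whose demonstration laws are within total variation $\zeta$, but in which some event under some $T$-step policy has probabilities differing by more than $0.6$. In particular, $L$ does not suffice.*

*Proof.* As the weights range over their allowed values, the functions $1-R$ form a convex subset of $C(K)$ at distance at least $0.9$ from zero. The Hahn–Banach and Riesz theorems give $\nu$ of norm one with $\int(1-R)\,d\nu\ge0.9$ on this set. Taking $R=0$ gives the first part of (5). Optimizing the weights and using $\nu(K)\le1$ gives the second.

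Define worlds $W_+$ and $W_-$ by drawing $x\sim|\nu|$ and setting $\tau=\pm(d\nu/d|\nu|)(x)$. Let $Q_\sigma^\tau$ be the law of the observations given $\sigma$ and $\tau$. On skeleton $\sigma$, the two demonstration laws differ by
$$(Q_\sigma^+-Q_\sigma^-)\int\mu_\sigma\,d\nu.$$
This vanishes for $\sigma\notin\Sigma$, so (5) bounds their total variation distance by $\zeta$.

A policy that collects $k$ shares sees distinct points with probability at least $3/4$, independently of $\tau$. The probability that the points are distinct and reveal $\tau=1$ differs between the worlds by at least $\frac34\nu(K)>0.6$. The demonstration law of $W_+$ is an admissible $\rho$ for both worlds, and no single $\hat P$ can be within $1/10$ of both interventional predictors. ∎

The next lemma is an elementary form of Lorentz's estimate.

**Lemma B (Multiple zeros).** *Let $0<a\le b$. Let $P$ have degree at most $n$ and a zero of order at least $k\ge1$ at the origin. If $\gamma=5(n/k)\sqrt{a/b}<1$, then*
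$$|P(a)|\le\gamma^{2k}\max_{[a,b]}|P|.$$

*Proof.* Assume $P\ne0$ and let $J=\max_{[0,b]}|P|$. The trigonometric polynomial $S(\phi)=P(b\sin^2\phi)$ has degree at most $2n$ and vanishes to order at least $2k$ at zero. Bernstein's inequality gives $|S^{(2k)}|\le(2n)^{2k}J$. By Taylor's theorem,
$$|S(\phi)|\le J\,\frac{(2n|\phi|)^{2k}}{(2k)!}\le J\Big(\frac{en|\phi|}k\Big)^{2k}.$$
Every point of $[0,a]$ corresponds to some $|\phi|\le\frac\pi2\sqrt{a/b}$. Since $e\pi/2<5$, we get $|P|\le\gamma^{2k}J<J$ on $[0,a]$. Thus $J$ is attained on $[a,b]$, and the claim follows. ∎

### A.4 Proof of Theorem 4

**Step 1: Upper bound.** Take $\eta=1/20$, so that $m\le28T$, and set
$$\lambda=\min\left\{\Big\lceil\frac2{\sqrt\varepsilon}\Big\rceil,\ \Big\lfloor\frac{\log(1/(40\zeta))}{m\log9}\Big\rfloor\right\}.$$
If $\lambda<2$, then $\log(1/\zeta)\le CT$ and $\Phi\ge cT/\varepsilon$. Theorem 1 gives error at most $1/10$ at length $CT/\varepsilon$.

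If $\lambda\ge2$, Theorem 3 gives error at most $1/10$ at length $\lceil4m/(\varepsilon\lambda)+m\lambda\rceil$. Here $m\lambda\le CT/\sqrt\varepsilon$. Also, either $\lambda\ge2/\sqrt\varepsilon$ or $T+\log(1/\zeta)\le CT\lambda$. In both cases $4m/(\varepsilon\lambda)\le C\Phi$.

**Step 2: The first term of the lower bound.** Use a two-armed bandit in which the expert plays the marked arm with probability $x\in K=[\varepsilon,1/10]$. We show that, for any $k\ge1$, the existence of a certificate implies
$$L\ge c\,\Phi(k,\varepsilon,\zeta).\tag{6}$$
The theorem then follows from Lemma A with $k=T$.

For $\sigma\in\Sigma$ we have $\mu_\sigma(x)=x^j(1-x)^{L-j}$ with $j\ge k$. A certificate $R$ therefore has degree at most $L$ and a zero of order at least $k$. If $5(L/k)\sqrt{10\varepsilon}\le1/5$, Lemma B gives $|R(\varepsilon)|\le1.9/25<0.1$, a contradiction. Hence
$$L\ge\frac k{80\sqrt\varepsilon}.\tag{7}$$
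This proves (6) when $\zeta=0$.

**Step 3: The second term.** For $\zeta>0$, put
$$n=k+\lceil\log(1/\zeta)\rceil,\qquad b=2500\,\varepsilon n^2/k^2.$$
If $b>1/10$, then $k^2/(\varepsilon n)<160k/\sqrt\varepsilon$, and (7) already gives (6).

Otherwise $[\varepsilon,b]\subset K$. Suppose that $16Lb\le n$. For complex $z$,
$$|R(z)|\le\zeta^{-1}(|z|+|1-z|)^L\le\zeta^{-1}e^{2L|z|}.$$
Let $P$ be the Taylor polynomial of $R$ of degree $n$ at zero. Cauchy's estimate on $|z|=8b$ gives
$$\max_{[0,b]}|R-P|\le\tfrac17\,\zeta^{-1}e^{16Lb}\,8^{-n}\le\tfrac17\,\zeta^{-1}e^{-n}<0.06.$$
The polynomial $P$ retains the zero of order $k$. Lemma B on $[\varepsilon,b]$ has $\gamma=1/10$, so
$$|R(\varepsilon)|\le0.06+1.96/100<0.1.$$
This is a contradiction. Therefore $L>n/(16b)=k^2/(40000\,\varepsilon n)$. Since $n\le2(k+\log(1/\zeta))$, this and (7) prove (6). ∎

### A.5 Proofs of Corollaries 4.1 and 4.2

**Corollary 4.1(a).** For a history $h$, request its transitions and then its final state. Let $v_h$ and $\hat v_h$ be the resulting values of $P^{\rm do}$ and $\hat P$, as vectors indexed by the last answer. Define $\hat\pi(\cdot\mid h)$ by normalizing the positive part of $\hat v_h$, or arbitrarily if that part is zero. The triangle inequality gives
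$$\|v_h\|_1\,\mathrm{TV}\big(\hat\pi(\cdot\mid h),\pi^{\rm do}(\cdot\mid h)\big)\le\|\hat v_h-v_h\|_1.$$

Run both policies on the same task, coupling their actions maximally until they differ. Multiply the last inequality by the product of the action probabilities of $\pi^{\rm do}$ along $h$, and sum over histories of a given length. This shows that the first disagreement occurs at any given step with probability at most $\|\hat P-P^{\rm do}\|_T$.

It is therefore enough to make this norm at most $1/(10T)$. Repeat Step 1 of Appendix A.4 with $\eta=1/(20T)$, using $T\zeta$ in place of $\zeta$ in the choice of $\lambda$. We still have $m\le CT$. Since $\log T\le T/2$, the resulting length is at most $C\Phi(T,\varepsilon,T\zeta)\le2C\Phi(T,\varepsilon,\zeta)$.

**Corollary 4.1(b).** Let $k=\lfloor T/24\rfloor$, so that $\Phi(k,\varepsilon,\zeta)\ge c\Phi(T,\varepsilon,\zeta)$. If the constant in the statement is small enough, (6) rules out a certificate. Lemma A then gives $\nu$ satisfying (5). Draw $(x,\tau)$ as in $W_\pm$.

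Label the arms $\pm1$. Independently of $(x,\tau)$, draw independent uniform polynomials $f_+$ and $f_-$ of degree less than $k$. Arm $a$ emits shares of $f_a$. Put $Z=\chi(f_+)\chi(f_-)$. The preferred arm is $a^*=\tau Z$, and the expert plays it with probability $1-x$.

The arm $a^*$ is uniform and independent of $(x,\tau)$. Given $a^*$ and the skeleton, the law of the observations depends on $\tau$ only if the other arm was played at least $k$ times. The calculation in Lemma A, conditional on $a^*$, shows that the two demonstration laws are within $\zeta$. We may thus supply the same $\rho$ in both worlds.

During deployment, a policy's history is independent of $(x,\tau)$, and its joint law with $Z$ is the same in both worlds. Hence $\mathbb E[a_ta^*]=\mathbb E[\tau]\,\mathbb E[a_tZ]$ changes sign between them. In one world, the constructed policy plays $a^*$ on at most $T/2$ steps in expectation.

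For $\pi^{\rm do}$, let $\xi_t$ be the conditional mean of $Z$ given the history before step $t$. Then
$$\mathbb E[a_ta^*]=\mathbb E[(1-2x)\tau]\;\mathbb E[\tau]\;\mathbb E[\xi_t^2]\ge0.7\cdot0.9\cdot\mathbb E[\xi_t^2].$$
Until both arms have shown $k$ distinct points, $\xi_t=0$ and the imitator plays uniformly. Afterwards $\xi_t^2=1$. An unfinished arm gains a new point with probability at least $1/4$ per step, so the first phase has expected length at most $8k\le T/3$. The expected fraction of preferred actions is at least $(1+0.63\cdot\frac23)/2=0.71$. ∎

**Corollary 4.2.** Run the policy against the splice of each demonstration. Multiply its return by $w_j$, record zero if the splice does not finish, and average. The bias is at most $\eta$. By Chebyshev's inequality, the sampling error is at most $2N^{-1/2}\max_j|w_j|$ with probability at least $3/4$. Step 1 of Appendix A.4 therefore applies with $\zeta=N^{-1/2}$.

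Conversely, apply (6) and Lemma A with $k=T$ and $\zeta=1/(10N)$. If $L<c\Phi(T,\varepsilon,\zeta)$, we obtain two worlds whose datasets are within total variation $1/10$ and whose expected returns differ by more than $0.6$. No estimator succeeds with probability $2/3$ in both. Finally, the values of $\Phi$ at $\zeta=N^{-1/2}$, $1/N$ and $1/(10N)$ agree up to universal factors. ∎

### A.6 Proof of Theorem 2

The upper bound is Theorem 1 with $\eta=1/20$. For the lower bound we may take $\zeta=0$. Suppose that some $L\le TH$ suffices, since otherwise there is nothing to prove.

**Step 1: The ring.** Put
$$\ell=\lceil4\log_2H\rceil,\qquad D=\lfloor H/(33\ell)\rfloor,\qquad k=\lfloor T/\ell\rfloor.$$
For large $H$ we have $H\ge66\ell$. Arrange $\ell$ hubs in a ring and start at hub $1$. At hub $i$, one action reaches the next hub in one step. The other reaches it in $D$ steps through a corridor. The expert takes the shortcut with probability $x_i$, where $x\in K=[1/32,1/2]^\ell$. Inside a corridor, both actions move forward and the expert chooses uniformly.

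A lap takes at most $\ell D$ steps and executes any given pair with probability at least $1/32$. All expected waiting times are thus at most $33\ell D\le H$. Mark the shortcut at hub $\ell$. A policy that always takes shortcuts collects $k$ shares. By Lemma A, a certificate $R$ exists.

**Step 2: Nearly equal exponents.** In any skeleton, the numbers of steps taken at two hubs differ by at most one, and at most $\lceil L/D\rceil$ corridors are entered. Expand the factors $1-x_i$ in $\mu_\sigma$. Every resulting monomial $\prod_ix_i^{e_i}$ of $R$ satisfies
$$k\le e_\ell\le L,\qquad|e_i-e_{i'}|\le M:=\lceil L/D\rceil+1.$$

Substitute $x_i=tz_i/z_{i-1}$, with cyclic indices. For $t\in[1/16,1/4]$ and $z\in[1,2]^\ell$, the point $x$ lies in $K$. Group the monomials according to the differences $\beta_i=e_i-e_{i+1}$. This gives
$$R=\sum_\beta z^\beta\,t^{c_\beta}\,P_\beta(t^\ell).$$
Here $\beta\in\{-M,\dots,M\}^\ell$, and $c_\beta=\sum_i(e_i-e_\ell)$ depends only on $\beta$ and has modulus at most $M\ell$. Each $P_\beta$ has degree at most $L$ and a zero of order at least $k$ at the origin.

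**Step 3: Bounding the coefficients.** By Bernstein's growth bound, a polynomial of degree $d$ bounded by one on $[1,2]$ is bounded by $C^d$ on the unit circle. Multiplying by $z^M$ and using Cauchy's estimate, we see that a Laurent polynomial with exponents in $[-M,M]$, bounded by one on $[1,2]$, has coefficients at most $C^M$.

Fix $t$ and apply this to each $z_i$ in turn. Since $|R|<1.9$ and $|t^{-c_\beta}|\le16^{M\ell}$, we obtain
$$|P_\beta|\le C^{M\ell}\quad\text{on }[16^{-\ell},4^{-\ell}].$$

**Step 4: Conclusion.** Apply Lemma B on this interval. Using $L\le TH$, $k\ge T/(2\ell)$ and $2^{\ell/2}\ge H^2$, we have
$$\gamma=5(L/k)\,2^{-\ell}\le10\ell H\,2^{-\ell}\le2^{-\ell/2}.$$
Evaluate $R$ at $t=1/16$ and $z=(1,\dots,1)$. Summing over $\beta$ gives
$$0.1<R\le(2M+1)^\ell\,16^{M\ell}\,C^{M\ell}\,2^{-k\ell}\le\big(C_1^M2^{-k}\big)^\ell$$
for a universal constant $C_1$. Hence $M\ge c_1k$ for a universal $c_1>0$. The assumption $T\ge C\log H$ ensures $k\ge4/c_1$, and so
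$$L\ge(M-2)D\ge\tfrac12c_1kD\ge c\,\frac{TH}{\log^2H}.\qquad∎$$

### A.7 Proof of Theorem 5

We use two classical results, valid for $0<\alpha<1$.

- **Lorentz (1977).** Let $P_N$ have degree at most $N$ and a zero of order at least $\alpha N$ at the origin, with $|P_N|\le1$ on $[0,1]$. As $N\to\infty$, these polynomials tend to zero uniformly on compact subsets of $[0,\alpha^2)$.
- **Saff and Varga (1978); von Golitschek (1980).** Let $f\in C[0,1]$ vanish on $[0,\alpha^2]$. Then $f$ is the uniform limit of polynomials $P_N$, $N=1,2,\dots$, of degree at most $N$ and divisible by $x^{s_N}$, where $s_N/N\to\alpha$.

Put $b=1-(A-1)\varepsilon$ and $\Lambda=\sqrt{b/\varepsilon}>1$. Every action probability lies in $[\varepsilon,b]$.

**Step 1: Upper bound.** Fix $\Lambda'>\Lambda$ and choose $\alpha$ with $1/\Lambda'<\alpha<1/\Lambda$. Choose $\delta>0$ with $(1+\delta)^A-1\le1/10$. Apply the second result to a function that vanishes on $[0,\alpha^2]$ and equals one on $[\varepsilon/b,1]$, and rescale to $[0,b]$. We obtain a number $n_0$ and, for every $n\ge0$, a polynomial $R_n$ divisible by $x^n$ such that
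$$\deg R_n\le\Lambda'n+n_0,\qquad|R_n-1|\le\delta\ \text{ on }[\varepsilon,b].$$

Consider at most $T$ requests, of which $n_a$ ask for an outcome of arm $a$. The expression
$$\prod_i\kappa_\theta(y_i\mid r_i)\ \prod_aR_{n_a}\big(\pi_\theta(a)\big)$$
is a polynomial of degree at most $\Lambda'T+An_0$ in the variables $\pi_\theta(a)p_\theta(o\mid a)$. The prior mean of any monomial of degree at most $L$ in these variables is the probability of a prefix under $\rho^*$.

Thus, once $L\ge\Lambda'T+An_0$, the learner determines the prior mean of the displayed expression. Call it $\hat P(y\mid r)$. It differs from $P^{\rm do}(y\mid r)$ by a relative error of at most $1/10$. Hence $\limsup L^*/T\le\Lambda$.

**Step 2: Lower bound.** Fix $1<\Lambda'<\Lambda$, and suppose that $L=\lfloor\Lambda'T\rfloor$ suffices for infinitely many $T$. Let the expert play the marked arm with probability $x\in[\varepsilon,b]$ and divide the remaining probability equally. Lemma A with $k=T$ gives certificates $R$ of degree at most $L$, with a zero of order at least $T\ge L/\Lambda'$.

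Since $\varepsilon/b<1/\Lambda'^2$, Lorentz's theorem, applied after rescaling and normalization, gives
$$\max_{[0,\varepsilon]}|R|=o\Big(\max_{[0,b]}|R|\Big).$$
For large $T$, the maximum on the right is therefore attained on $[\varepsilon,b]$, where it is less than $1.9$. It follows that $R(\varepsilon)\to0$, contradicting $R(\varepsilon)>0.1$. Any length greater than a sufficient one also suffices, so $\liminf L^*/T\ge\Lambda$. ∎
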